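\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Qp}{\mathbb{Q}_p}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\y}{\mathbf{y}}

\begin{document}

\title{Two-sided estimates and typical growth of the condition number of the finite cell method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The condition number of the finite cell method is known to be at least of order $\eta^{-\gamma}$, $\gamma=2p+1-2/d$, provided that the trimmed cells are shape regular and the smallest one carries a function of its own. Here $\eta$ is the smallest volume fraction, $p$ the degree and $d$ the dimension. We consider tensor-product splines of fixed degree on uniform Cartesian meshes of size $h$, with a cell-wise Nitsche parameter, and prove the converse bound $\kappa_2\le CB(h^{-2}+\eta^{-\gamma})$ on every Lipschitz domain, with no assumption on the cuts. The explicit penalty factor $B$ is bounded for natural boundary conditions and for shape-regular cuts. The proof rests on a sharp Remez inequality for gradients of tensor-product polynomials. For convex planar domains, and for uniformly convex domains in any dimension, we determine the order of the condition number for every position of the mesh, slivers included. Finally, if the boundary has a smooth curved patch and the mesh is translated at random, the condition number of the Neumann problem is of order $h^{-d(d-1)\gamma}$ in probability. For the Dirichlet problem on a smooth uniformly convex domain it is larger by a factor $h^{-1/2}$.
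\end{abstract}

\section{Introduction}
The Finite Cell Method (FCM, \cite{Parvizian,Schillinger}) discretizes a boundary value problem with the restrictions of finite element or spline functions that are defined on a simple background mesh. Essential boundary conditions are commonly imposed by Nitsche's method \cite{Nitsche}. Mesh generation is thereby avoided, but the boundary may leave an arbitrarily small part of a cell inside the domain, and the system matrix $\A$ can then be extremely ill-conditioned.

The reference estimate for this effect is due to de Prenter, Verhoosel, van Zwieten and van Brummelen \cite{dP17}. For discretizations of degree $p$ in $d$ dimensions, with smallest volume fraction $\eta$, they derived
\begin{equation}\label{eq:known}
\kappa_2(\A)\ge c\,\eta^{-\gamma},\qquad \gamma=2p+1-2/d .
\end{equation}
Their argument evaluates the Rayleigh quotient of one function. It requires shape-regular trimmed cells and a function that lives on the smallest cell only. Related work has taken several directions:
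\begin{itemize}
\item \emph{Stabilization:} Ghost penalties \cite{Burman} and cell aggregation \cite{Badia} give condition numbers of order $h^{-2}$, for a modified bilinear form or a smaller space.
\item \emph{Preconditioning:} Local orthonormalization \cite{dP17}, Schwarz methods \cite{dP19} and deflation \cite{Voet} keep the discrete problem. Estimate \eqref{eq:known} is the starting point of \cite{dP19} and of the recent study \cite{Voet}; see also the review \cite{dP23}.
\item \emph{Particular cuts:} Scaling relations for specific one- and two-dimensional configurations are derived in \cite{Voet} for diagonally scaled matrices and in \cite{Bioli} for lumped-mass eigenproblems. The effect of the large Nitsche parameters on slivers is studied in \cite{dPLM}.
\end{itemize}
To our knowledge, these works leave open whether some cut can be worse than \eqref{eq:known} predicts, what replaces \eqref{eq:known} without shape regularity, and how fast the condition number grows under refinement.

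We address these questions for the unpreconditioned matrix on uniform Cartesian meshes, with constants that may depend on $p$ and on the domain. Theorem~\ref{thm:lip} states that
\[
\kappa_2(\A)\le C\,B\,(h^{-2}+\eta^{-\gamma})
\]
on every Lipschitz domain and for every cut, where $B$ measures the largest penalty term. Under the hypotheses of \eqref{eq:known} this yields $\kappa_2(\A)\asymp h^{-2}+\eta^{-\gamma}$. Theorem~\ref{thm:conv} removes those hypotheses from the lower bound as well, for a class of convex domains that contains all planar and all uniformly convex ones. For the Dirichlet problem it gives, for every mesh position,
\[
\kappa_2(\A)\asymp\Big(\max_i\frac{\eta_i}{t_i^2}\Big)\Big(h^{-2}+\max_i\frac{t_i^2}{\eta_i^{2p+1}}\Big),
\]
with $\eta_i$ the volume fraction and $t_i$ the relative thickness of trimmed cell $i$. Theorems~\ref{thm:tail} and~\ref{thm:growth} treat randomly translated meshes. On a disc, for example, the condition number is of order $h^{-4p}$ in probability for Neumann conditions and of order $h^{-4p-1/2}$ for Dirichlet conditions.

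Section~\ref{sec:fcm} fixes the formulation. The deterministic estimates are derived in Section~\ref{sec:cond} and the growth under refinement in Section~\ref{sec:ref}. Each theorem is stated at the end of the derivation that proves it. Section~\ref{sec:concl} concludes, and two facts from convex geometry are proved in Appendices~\ref{app:box} and~\ref{app:pen}.

\section{The finite cell method}\label{sec:fcm}

\subsection{Model problem and weak form}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain with boundary $\Gamma$ and outer normal $n$. We consider $-\Delta u+\mu u=f$ with Dirichlet conditions on a measurable set $\Gamma^D\subset\Gamma$ and Neumann conditions on the remainder. The constant $\mu\ge0$ is assumed positive if $|\Gamma^D|=0$. The problem of \cite{dP17} is the case $\mu=0$.

Put $Q=(0,1)^d$. The mesh with size $h$ and offset $z\in[0,1)^d$ has the cells $T_i=h(i+z+Q)$, $i\in\Z^d$. A cell is active if the trimmed cell $K_i=T_i\cap\Omega$ is not empty. Sums, minima and maxima over $i$ refer to active cells, and
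\[
\eta_i=h^{-d}|K_i|,\qquad \eta=\min_i\eta_i .
\]
We split $\Gamma^D$ into disjoint pieces $\Gamma_i^D\subset\overline{K_i}$, assigning a point with several eligible cells to the first one in lexicographic order.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Throughout, $h\le h_0\le1$. The threshold $h_0$ and the positive constants $c,C$ may depend on $\Omega$, $\Gamma^D$, $\mu$, $p$ and the type of basis, but never on $h$ or $z$. The norm of $L^2(X)$ is $\|\cdot\|_X$. Since $\Omega$ is Lipschitz, $\Gamma$ meets $O(h^{1-d})$ closed cells, each in a set of measure $O(h^{d-1})$.

Let $\Qp$ be the polynomials of degree at most $p\ge1$ in each variable. The space $V_h$ consists of the restrictions to $\Omega$ of the tensor-product splines of degree $p$, with any fixed continuity between $C^0$ and $C^{p-1}$. We use the B-spline basis or, in the $C^0$ case, any Lagrange or hierarchical basis scaled from a reference cell. Each $v\in V_h$ is extended polynomially from $K_i$ to $\overline{T_i}$, which gives a continuous function on the union of the closed active cells. The basis functions that do not vanish on a cell form a basis of $\Qp$ there, and each is supported on at most $(p+1)^d$ cells. The coefficient vector $\y$ of $v$ therefore satisfies
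\begin{equation}\label{eq:coef}
\|\y\|_2^2\asymp\sum_i\|v\|_{L^\infty(T_i)}^2 .
\end{equation}
We denote by $N$ the cardinal B-spline of degree $p$ with support $[0,p+1]$, so that $p!\,N(x)=x^p$ on $[0,1]$. Products of integer translates of $N$, scaled to the mesh, belong to $V_h$ for every choice of continuity. We call them smooth B-splines.

The matrix $\A$ represents the form
\[
\F(v,w)=\int_\Omega(\nabla v\cdot\nabla w+\mu vw)\,{\rm d}V+\sum_i\int_{\Gamma_i^D}(\beta_ivw-v\,\partial_nw-w\,\partial_nv)\,{\rm d}S .
\]
As in \cite{dP17}, following \cite{Embar}, the local parameter is
\begin{equation}\label{eq:beta}
\beta_i=2\max_{q\in\Qp,\ \nabla q\not\equiv0}\frac{\|\partial_nq\|_{\Gamma_i^D}^2}{\|\nabla q\|_{K_i}^2}\ \ge\ \frac{2|\Gamma_i^D|}{d\,|K_i|}.
\end{equation}
The inequality follows by averaging over $q=x_1,\dots,x_d$.

\subsection{Coercivity of the discrete bilinear form}
By \eqref{eq:beta}, $2|\int_{\Gamma_i^D}v\,\partial_nv|\le2^{-1/2}(\|\nabla v\|_{K_i}^2+\beta_i\|v\|_{\Gamma_i^D}^2)$. Hence
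\begin{equation}\label{eq:energy}
\F(v,v)\asymp\|\nabla v\|_\Omega^2+\mu\|v\|_\Omega^2+\sum_i\beta_i\|v\|_{\Gamma_i^D}^2 .
\end{equation}
We also need
\begin{equation}\label{eq:fried}
\|v\|_\Omega^2\lesssim\F(v,v),
\end{equation}
which is clear if $\mu>0$. Otherwise $|\Gamma^D|>0$. For a small fixed $c$, the pieces with $|\Gamma_i^D|\ge ch^{d-1}$ form a set $G$ with $|G|\ge|\Gamma^D|/2$, and $\beta_i\gtrsim1$ on $G$ by \eqref{eq:beta}. If $\bar v$ is the mean of $v$ over $\Omega$, the Poincar\'e and trace inequalities give $\|v-\bar v\|_\Omega+\|v-\bar v\|_\Gamma\lesssim\|\nabla v\|_\Omega$. Thus $|\bar v||G|^{1/2}\lesssim\|v\|_G+\|\nabla v\|_\Omega$, and \eqref{eq:fried} follows.

\section{Condition number analysis}\label{sec:cond}
The matrix $\A$ is symmetric positive definite. We study the two factors of $\kappa_2(\A)=\|\A\|_2\|\A^{-1}\|_2$ through the quantities
\[
B=1+h^{2-d}\max_i\beta_i|\Gamma_i^D|,\qquad
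\Lambda=h^{d-2}\|\A^{-1}\|_2=h^{d-2}\max_{v\ne0}\frac{\|\y\|_2^2}{\F(v,v)} .
\]
An upper bound for $\Lambda$ has to account for all polynomials on all trimmed cells. We therefore begin with
\[
\omega_i=\min_{q\in\Qp,\ \nabla q\not\equiv0}\frac{\|\nabla q\|_{K_i}^2}{\|\nabla q\|_{T_i}^2}.
\]

\subsection{Polynomials on trimmed cells}\label{sec:remez}
Let $\|g\|$ be the largest modulus of a monomial coefficient of a polynomial $g$, and put $\|g\|_*=\|g-g(0)\|$. The inequality of Remez \cite{Remez} implies that
\begin{equation}\label{eq:remez}
a^k\|g\|\le C_k\sup_E|g|
\end{equation}
for univariate $g$ of degree at most $k$ and measurable $E\subset(0,1)$ with $|E|\ge a>0$. The multivariate version in terms of the total degree \cite{BG} gives only $\omega_i\gtrsim\eta_i^{2pd-1}$. To reach the exponent $\gamma$ we treat one variable at a time, as is customary for sublevel set estimates \cite{CCW,PSS}, and then use all partial derivatives together.

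For a Borel set $E\subset Q$ put $E^{(0)}=E$ and, for $j=1,\dots,d$,
\[
E^{(j)}=\Big\{x\in Q:\ x_j<\big|\{s:(x_1,\dots,x_{j-1},s,x_{j+1},\dots,x_d)\in E^{(j-1)}\}\big|\Big\}.
\]
By Fubini's theorem these are Borel sets of measure $|E|$. Write $E^*=E^{(d)}$. If $g$ has degree at most $k_j\le p$ in $x_j$ for each $j$, then
\begin{equation}\label{eq:compress}
a_1^{k_1}\cdots a_d^{k_d}\,\|g\|\lesssim\sup_E|g|\qquad\text{for all }a\in E^* .
\end{equation}
To see this, we show by induction on $j$ that for $(a_1,\dots,a_j,x_{j+1},\dots,x_d)\in E^{(j)}$ all coefficients of $g(\cdot,x_{j+1},\dots,x_d)$, as a polynomial in the first $j$ variables, are at most $Ca_1^{-k_1}\cdots a_j^{-k_j}\sup_E|g|$. This is trivial for $j=0$. The coefficients of stage $j-1$ are polynomials of degree at most $k_j$ in $x_j$. By the definition of $E^{(j)}$, they obey the bound of stage $j-1$ on a set of values $x_j$ of measure greater than $a_j$. Thus \eqref{eq:remez} completes the step.

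A first consequence concerns a set $E$ that fills a fraction $\theta$ or more of an axis-parallel box $X$:
\begin{equation}\label{eq:fat}
\sup_X|g|^2\le C_\theta|E|^{-1}\|g\|_E^2\qquad(g\in\Qp).
\end{equation}
Indeed, scale $X$ to $Q$ and let $E'\subset E$ be the set where $g^2$ is at most twice its mean over $E$. Then $|E'|\ge\theta/2$, so $(E')^*$ contains a point with all coordinates at least $\theta/(4d)$, and \eqref{eq:compress} applies.

The key inequality is that, for all $d\ge1$, all $q\in\Qp$ and all Borel sets $E\subset Q$ of positive measure,
\begin{equation}\label{eq:grad}
|E|^{\,p-1/d}\,\|q\|_*\le C_{p,d}\sup_E|\nabla q| .
\end{equation}
For $d=1$ this is \eqref{eq:remez} applied to $q'$. Let $d\ge2$, assume \eqref{eq:grad} in dimension $d-1$, and normalize $\|q\|_*=1$. There are two cases.

\emph{Some $j$ has $\|\partial_jq\|<1/(2p)$.} Every monomial containing $x_j$ then has a coefficient of modulus below $1/(2p)$. So a nonconstant monomial without $x_j$ has a coefficient of modulus one. Freezing $x_j$ at any value in $(0,1)$ changes this coefficient by at most $1/2$. Some slice $\{x_j={\rm const}\}$ of $E$ has $(d-1)$-dimensional measure at least $|E|$. The induction hypothesis on that slice gives
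\[
|E|^{p-1/d}\le|E|^{p-1/(d-1)}\le2C_{p,d-1}\sup_E|\nabla q| .
\]

\emph{All $j$ have $\|\partial_jq\|\ge1/(2p)$.} The polynomial $\partial_jq$ has degree at most $p-1$ in $x_j$. Applying \eqref{eq:compress} to each $\partial_jq$, with the same set $E^*$, we obtain
\[
E^*\subset S=\Big\{a\in(0,\infty)^d:(a_1\cdots a_d)^p\le s\min_ja_j\Big\},\qquad s=C\sup_E|\nabla q| .
\]
On the part of $S$ where $a_d$ is the smallest coordinate, substitute $a_d=t$ and $a_j=tw_j$ for $j<d$. With $W=w_1\cdots w_{d-1}$, the condition becomes $t^{pd-1}W^p\le s$. Therefore
\[
|E|\le|S|=d\int_{(1,\infty)^{d-1}}\int_0^{(sW^{-p})^{1/(pd-1)}}t^{d-1}\,{\rm d}t\,{\rm d}w=(pd-1)^{d-1}s^{d/(pd-1)} ,
\]
which is \eqref{eq:grad}.

The exponent is attained by $q=(x_1\cdots x_d)^p$ on $E=(0,\varepsilon)^d$. The absence of a logarithm is a feature of the gradient: the set $\{|q|\le s\}$ of the same polynomial has measure of order $s^{1/p}|\log s|^{d-1}$.

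Now scale $T_i$ to $Q$ and apply \eqref{eq:grad} to the subset of $K_i$ on which $|\nabla q|^2$ is at most twice its mean over $K_i$. This subset has at least half the measure of $K_i$. We conclude that, whatever the shape of $K_i$,
\begin{equation}\label{eq:omega}
\omega_i\gtrsim\eta_i^{\,1+2(p-1/d)}=\eta_i^{\gamma}.
\end{equation}

\subsection{Condition numbers on Lipschitz domains}\label{sec:lip}
The hypotheses behind \eqref{eq:known} can be phrased through two properties of a cell:
\begin{enumerate}
\item The cell is \emph{regular} if $K_i$ lies in a ball of radius $C_R|K_i|^{1/d}$ and $|\Gamma_i^D|\le C_\Gamma|K_i|^{(d-1)/d}$.
\item The cell is \emph{isolated} if, for some $\hat x$ in the smallest closed ball containing $K_i$, the space $V_h$ contains the function that equals $\prod_j((x_j-\hat x_j)/h)^p$ on $K_i$ and vanishes in the rest of $\Omega$.
\end{enumerate}
In \cite{dP17} all cells are assumed regular, and the first assumption made there serves to isolate the smallest cell. We use these properties only where we name them. Constants may then depend on $C_R$ and $C_\Gamma$.

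We start with the norm of $\A$. From \eqref{eq:coef}, \eqref{eq:energy} and an inverse estimate, $\F(v,v)\lesssim h^{d-2}B\|\y\|_2^2$. Conversely, a smooth B-spline supported inside $\Omega$ has energy of order $h^{d-2}$. The sum of the smooth B-splines that do not vanish on $T_i$ equals one there, so its energy is at least $c\beta_i|\Gamma_i^D|$. Both functions have $\|\y\|_2\asymp1$. Hence
\begin{equation}\label{eq:norm}
\|\A\|_2\asymp h^{d-2}B,\qquad\kappa_2(\A)\asymp B\Lambda .
\end{equation}
For any cell, $\beta_i\lesssim|\Gamma_i^D|h^{-d}\omega_i^{-1}$, so $B\lesssim\eta^{-\gamma}$ by \eqref{eq:omega}. For a regular cell, \eqref{eq:fat} on the cube around the enclosing ball gives
\begin{equation}\label{eq:regpen}
\beta_i|\Gamma_i^D|\lesssim|\Gamma_i^D|^2/|K_i|\lesssim h^{d-2}\eta_i^{1-2/d}.
\end{equation}

To bound $\Lambda$ from above, we connect each cell to the interior, as in the analysis of stabilized methods \cite{Burman,Badia}. By the uniform cone property, a point of $K_i$ is joined by a segment in $\Omega$, of length at most $Ch$, to the centre of a ball of radius $2\sqrt d\,h$ in $\Omega$. The closed cells that meet this segment form a connected patch $P_i$ of boundedly many active cells, one of which lies in $\Omega$. The oscillation of $v\in V_h$ on a closed cell $\overline{T_m}$ is at most $Ch^{1-d/2}\|\nabla v\|_{T_m}$. By continuity of $v$,
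\[
\|v\|_{L^\infty(T_i)}^2\lesssim h^{-d}\|v\|_{P_i\cap\Omega}^2+h^{2-d}\sum_{T_m\subset P_i}\omega_m^{-1}\|\nabla v\|_{K_m}^2 .
\]
The patches have bounded overlap. Summing over $i$ and using \eqref{eq:coef}, \eqref{eq:energy} and \eqref{eq:fried}, we find
\begin{equation}\label{eq:upper}
\Lambda\lesssim h^{-2}+\max_i\omega_i^{-1}.
\end{equation}

Two test functions bound $\Lambda$ from below. For the first, fix a Lipschitz function with compact support in $\Omega$ that equals one on a ball, and use its values at the mesh vertices as coefficients of the smooth B-splines. The resulting $v$ has a bounded gradient, vanishes near $\Gamma$ and equals one on a smaller ball. Thus $\F(v,v)\lesssim1$ and $\|\y\|_2^2\gtrsim h^{-d}$, so that $\Lambda\gtrsim h^{-2}$.

The second is the function of \cite{dP17}. If cell $i$ is regular and isolated, the function in property~2 satisfies $|v|\lesssim\eta_i^p$ and $|\nabla v|\lesssim h^{-1}\eta_i^{p-1/d}$ on $\overline{K_i}$. By \eqref{eq:energy} and \eqref{eq:regpen}, $\F(v,v)\lesssim h^{d-2}\eta_i^\gamma$. Its leading coefficient in the variable $x/h$ is one, so $\|\y\|_2\gtrsim1$. Hence
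\begin{equation}\label{eq:isolated}
\Lambda\gtrsim\eta_i^{-\gamma}\qquad\text{if cell $i$ is regular and isolated.}
\end{equation}
Together with \eqref{eq:omega}--\eqref{eq:upper}, these bounds prove the following.

\begin{theorem}\label{thm:lip}
Let $\Omega$ be a bounded connected Lipschitz domain. For all $h\le h_0$ and all offsets,
\[
h^{-2}\lesssim\Lambda\lesssim h^{-2}+\eta^{-\gamma},\qquad
Bh^{-2}\lesssim\kappa_2(\A)\lesssim B\,(h^{-2}+\eta^{-\gamma}).
\]
Here $B\lesssim\eta^{-\gamma}$ in general, $B=1$ if $\Gamma^D=\emptyset$, and $B\asymp1$ if all cells are regular. If all cells are regular and a cell of smallest volume fraction is isolated, then
\[
\kappa_2(\A)\asymp h^{-2}+\eta^{-\gamma}.
\]
\end{theorem}

\subsection{Condition numbers on convex domains}\label{sec:conv}
In this subsection the cuts remain arbitrary, and we restrict the domain instead:
\begin{itemize}
\item[(C)] $\Omega$ is convex, and there is $\vartheta>0$ with the following property. Every nonempty section of $\Omega$ by a translate of a $k$-dimensional coordinate subspace, $1\le k\le d$, contains a $k$-dimensional ball of radius $\vartheta$ times its diameter.
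\end{itemize}
All convex planar domains and all axis-parallel boxes satisfy (C). We call $\Omega$ \emph{uniformly convex} if $\Omega=\{\psi<0\}$ with $\psi\in C^1(\R^d)$ and
\begin{equation}\label{eq:uc}
c_\psi|y-x|^2\le\psi(y)-\psi(x)-\nabla\psi(x)\cdot(y-x)\le C_\psi|y-x|^2
\end{equation}
for all $x,y$ and some $c_\psi,C_\psi>0$. Ellipsoids in any orientation are examples. Such domains satisfy (C): if $\psi$ has the minimum $-\varepsilon$ on a section, then the section lies between concentric balls of radii $(\varepsilon/C_\psi)^{1/2}$ and $(\varepsilon/c_\psi)^{1/2}$.

Let $a_{i1}h,\dots,a_{id}h$ be the sides of the axis-parallel bounding box of $K_i$, and let $t_i=\min_ja_{ij}$ be its relative thickness. Appendix~\ref{app:box} shows that, with $\bar x_i$ the centroid of $K_i$,
\begin{equation}\label{eq:box}
\bar x_i+ch\prod_j[-a_{ij},a_{ij}]\subset\overline{K_i},\qquad\text{and hence}\qquad\eta_i\asymp\prod_ja_{ij}.
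\end{equation}

We again start with the norm of $\A$. The surface area of the convex set $K_i$ is at most that of its bounding box, so $|\Gamma_i^D|\lesssim h^{d-1}\eta_i/t_i$. With \eqref{eq:fat} and \eqref{eq:box} this gives
\begin{equation}\label{eq:convpen}
\beta_i|\Gamma_i^D|\lesssim|\Gamma_i^D|^2/|K_i|\lesssim h^{d-2}\eta_it_i^{-2}.
\end{equation}
Suppose that $\Gamma^D=\Gamma$ and $t_i<1$. Every chord of $K_i$ in the thinnest direction has an endpoint inside the open cell, and this endpoint belongs to $\Gamma_i^D$. Projecting along these chords, $|\Gamma_i^D|\ge|K_i|/(t_ih)$, so \eqref{eq:beta} reverses \eqref{eq:convpen}. Cells with $t_i=1$ have $\eta_it_i^{-2}\le1$, with equality for uncut cells. Thus $B\asymp\max_i\eta_it_i^{-2}$ when $\Gamma^D=\Gamma$.

For the inverse norm put $\nu_i=t_i^{-2}\prod_ja_{ij}^{2p+1}$. We use coordinates in which the cell under consideration is $Q$, and abbreviate $a_j=a_{ij}$. Expand $q=\sum_\alpha c_\alpha(x-\bar x_i)^\alpha\in\Qp$. Scaling the box in \eqref{eq:box} to a cube shows that, in multi-index notation,
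\[
\|\partial_kq\|_{K_i}^2\gtrsim\eta_i\,c_\alpha^2\,a^{2(\alpha-e_k)}\qquad\text{whenever }\alpha_k\ge1 .
\]
Let $j$ be the thinnest direction. Given $\alpha\ne0$, choose $k=j$ if $\alpha_j\ge1$, and otherwise any $k$ with $\alpha_k\ge1$. In both cases $\alpha-e_k\le(p,\dots,p)-e_j$ componentwise. Since $a_1,\dots,a_d\le1$, we obtain $\|\nabla q\|_{K_i}^2\gtrsim\nu_i\max_{\alpha\ne0}c_\alpha^2$, that is,
\begin{equation}\label{eq:omegaconv}
\omega_i\gtrsim\nu_i .
\end{equation}

For the converse no cell need be isolated, so the test function has to extend over neighbouring cells. Choose $i$ with $\nu_i$ minimal, and let $\prod_j[l_j,l_j+a_j]$ be the bounding box of $K_i$. For each direction we define a univariate spline $s_j$ that vanishes outside an interval $Y_j$:
\begin{itemize}
\item If $a_j<1/2$ and $[l_j,l_j+a_j]$ contains $0$ or $1$, reflect the coordinate if necessary so that $l_j=0$. Take $s_j=p!\,N$ and $Y_j=(0,p+1)$.
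\item Otherwise expand $(x-l_j)^p$ in the integer translates of $N$, and let $s_j$ be the sum of the terms that do not vanish on $(-1,2)$. Take $Y_j=(-p-1,p+2)$.
\end{itemize}
In both cases $s_j(x)=(x-l_j)^p$ on $[0,1]$. Moreover, $|s_j(x)|\lesssim|x-l_j|^p$ and $|s_j'(x)|\lesssim|x-l_j|^{p-1}$ almost everywhere on $\R$. The function $v=\prod_js_j(x_j)$ belongs to $V_h$, vanishes outside $Y=\prod_jY_j$, and has $\|\y\|_2\gtrsim1$.

Convexity confines $\Omega\cap Y$ to a dilate of $K_i$:
\begin{equation}\label{eq:dilate}
\Omega\cap Y\subset\bar x_i+C\,(\overline{K_i}-\bar x_i).
\end{equation}
Indeed, let $y\in\Omega\cap Y$ lie outside $Q$. The segment from $\bar x_i$ to $y$ lies in $\Omega\cap Y$ and leaves $Q$ at a point $w\in\overline{K_i}$, with $w_j\in\{0,1\}$ for some $j$. If $a_j<1/2$, then direction $j$ is of the first kind and $w_j=0$, which contradicts $w\in Y$. So $a_j\ge1/2$, and \eqref{eq:box} gives $|w_j-\bar x_{ij}|\ge c$. As $|y_j-\bar x_{ij}|\le p+2$, we have $|y-\bar x_i|\lesssim|w-\bar x_i|$, which proves \eqref{eq:dilate}.

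It follows that $|v|\lesssim\eta_i^p$ and $|\nabla v|\lesssim\eta_i^p/t_i$ on $\Omega\cap Y$. It also follows that every active cell $T_m\subset Y$ has $a_{mj}\lesssim a_j$ for all $j$, and so $\eta_m\lesssim\eta_i$. Such a cell cannot be much thinner than cell $i$. If $k$ is its thinnest direction, minimality of $\nu_i$ gives
\[
a_k^{2p-1}\prod_{j\ne k}a_j^{2p+1}\le\nu_i\le\nu_m\lesssim t_m^{2p-1}\prod_{j\ne k}a_j^{2p+1},
\]
so $t_m\gtrsim a_k\ge t_i$. We return to physical coordinates and insert these bounds and \eqref{eq:convpen} into \eqref{eq:energy}:
\[
\F(v,v)\lesssim h^{d-2}\eta_i^{2p}\sum_{T_m\subset Y}\eta_m\,(t_i^{-2}+t_m^{-2})\lesssim h^{d-2}\nu_i .
\]
Therefore $\Lambda\gtrsim\nu_i^{-1}$. Combining this with $\Lambda\gtrsim h^{-2}$, \eqref{eq:upper} and \eqref{eq:omegaconv} yields the next result.

\begin{theorem}\label{thm:conv}
Let $\Omega$ satisfy {\rm(C)}. For all $h\le h_0$ and all offsets,
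\[
\kappa_2(\A)\asymp B\Lambda,\qquad\Lambda\asymp h^{-2}+\max_it_i^2\,\eta_i^{-(2p+1)} .
\]
Moreover $B\lesssim\max_i\eta_it_i^{-2}$, and $B\asymp\max_i\eta_it_i^{-2}$ if $\Gamma^D=\Gamma$.
\end{theorem}

\subsection{Analytical test case: Unit cube with slivers}\label{sec:cube}
Let $\Omega=(0,1)^d$ and $1/h=M+\varepsilon$, with $M$ a large fixed integer and $0<\varepsilon\le1/4$. Take $z_j=0$ in $k\ge1$ directions and $z_j=1/2$ in the others. The last layer of cells then has relative thickness $\varepsilon$ in $k$ directions, and $\eta\asymp\varepsilon^k$. As $\varepsilon\to0$, Theorem~\ref{thm:conv} gives
\[
\kappa_2(\A)\asymp\eta^{-(2p+1-2/k)}\quad(\Gamma^D=\emptyset),\qquad
\kappa_2(\A)\asymp\eta^{-(2p+1-1/k)}\quad(\Gamma^D=\Gamma).
\]
The Neumann problem with $k=d$ attains the upper bound of Theorem~\ref{thm:lip}. With $k<d$ it shows that \eqref{eq:known} fails without shape regularity. The Dirichlet problem with $k=d$ shows that the factor $B$ cannot be omitted, although the Nitsche parameter is chosen locally.

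\section{Condition numbers under mesh refinement}\label{sec:ref}
Finer meshes have more trimmed cells, and it was observed in \cite{dP17} that they tend to produce smaller volume fractions. To quantify this, we let the offset $z$ be uniformly distributed on $[0,1)^d$ and put
\[
\sigma=d\gamma=(2p+1)d-2\ge4 .
\]

\subsection{Small cells: probability and effect}\label{sec:prob}
We first show that on every Lipschitz domain
\begin{equation}\label{eq:etatail}
\PP(\eta\le s)\lesssim h^{1-d}s^{1/d}\qquad(s>0).
\end{equation}
It suffices to consider $s$ below a small constant. The expected number of active cells with $\eta_i\le s$ is $h^{-d}|W|$, where
\[
W=\{x\in\R^d:\ 0<|(x+hQ)\cap\Omega|\le sh^d\}.
\]
Cover $\Gamma$ by finitely many cylinders in each of which $\Omega$ is the region above a Lipschitz graph. For $x\in W$ the cube $x+hQ$ meets $\Gamma$, and so lies in one of the cylinders. Suppose that $x$ and $x+ue$ both belong to $W$, with $u>0$, and that their cubes lie in the same cylinder, with upward axis $e$. Pick $y\in(x+hQ)\cap\Omega$. The ball of radius $cu$ about $y+ue$ lies above the graph, and its centre lies in the second cube. Hence $\min(u,h)^d\lesssim sh^d$, and $u\lesssim s^{1/d}h$ because $s$ is small. Fubini's theorem in each cylinder gives $|W|\lesssim s^{1/d}h$, which proves \eqref{eq:etatail}.

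By Theorem~\ref{thm:lip}, if $t\ge Ch^{-2}$ with $C$ large, then $\Lambda>t$ implies $\eta\lesssim t^{-1/\gamma}$. Thus
\begin{equation}\label{eq:uptail}
\PP(\Lambda>t)\lesssim h^{1-d}t^{-1/\sigma}.
\end{equation}
For $t<Ch^{-2}$ the right-hand side is at least $ch^{1-d+2/\sigma}\ge c$, so \eqref{eq:uptail} holds for all $t>0$.

For a lower bound we assume that $\Gamma$ has a \emph{curved patch}, by which we mean a nonempty relatively open $C^\infty$ part with nonzero Gaussian curvature. Every bounded $C^\infty$ domain has one, near a boundary point farthest from the origin. The Gauss map of the patch is open, so at some point all components of the normal are nonzero. Reflections preserve the spline space and the law of the mesh. We may therefore assume that near this point
\[
\Omega=\{x_d<g(x')\},\qquad x'=(x_1,\dots,x_{d-1}),\qquad-C\le\partial_jg\le-c .
\]
Fix a smooth function $\chi\ge0$, $\chi\not\equiv0$, with small compact support in this chart. For $0<\delta\le\delta_0<1$ we count the mesh vertices just below the patch:
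\[
Z(z)=\sum_{m\in\Z^d}w\big(h(m+z)\big),\qquad w(x)=\chi(x')\,\mathbf 1_{\{0<g(x')-x_d<\delta h\}} .
\]

If $Z>0$, some vertex $\hat x$ has $g(\hat x')-\hat x_d=\rho h$ with $0<\rho<\delta$. For $\xi\in[0,p+1]^d$, the point $\hat x+h\xi$ lies in $\Omega$ if and only if
\[
\xi_d+h^{-1}\big(g(\hat x')-g(\hat x'+h\xi')\big)<\rho ,
\]
and the left-hand side is comparable to $\sum_j\xi_j$. The part of $\Omega$ in this box thus lies between the simplices $\{\sum_j\xi_j<c\rho\}$ and $\{\sum_j\xi_j<C\rho\}$. If $\delta_0$ is small, it lies in the closure of the single cell $\hat x+hQ$. There $\Gamma$ is a Lipschitz graph over a set of diameter $O(\rho h)$, so this cell is regular with uniform constants. The function $\prod_jp!\,N(\xi_j)$ shows that it is isolated. Its volume fraction is $O(\delta^d)$, and \eqref{eq:isolated} gives
\begin{equation}\label{eq:Zpos}
Z>0\quad\Longrightarrow\quad\Lambda\ge c_0\,\delta^{-\sigma}.
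\end{equation}

We estimate $\PP(Z>0)$ by Kendall's Fourier method \cite{Kendall}. The variance bound below is a localized form of one for thin annuli in \cite{CGG}. The periodic function $Z$ has the Fourier coefficients
\[
\hat Z(k)=h^{1-d}I(k/h)\int_0^\delta e^{2\pi{\rm i}k_du}\,{\rm d}u,\qquad
I(\xi)=\int\chi(x')\,e^{-2\pi{\rm i}(\xi'\cdot x'+\xi_dg(x'))}\,{\rm d}x' .
\]
In particular $\EE Z\asymp h^{1-d}\delta$. The Fourier transform of a smooth compactly supported density on a hypersurface with nonzero Gaussian curvature is $O(|\xi|^{-(d-1)/2})$ \cite[Ch.~VIII, \S3]{Stein}, and this applies to $I$. If $|\xi'|\ge L|\xi_d|$ with $L=1+2\sup|\nabla g|$, the gradient $\xi'+\xi_d\nabla g$ of the phase has length at least $|\xi'|/2$. Repeated integration by parts then gives $|I(\xi)|\lesssim|\xi'|^{-d}$.

Fix $k_d$. There are $O(|k_d|^{d-1})$ vectors $k'$ with $|k'|<L|k_d|$, and each has $|I(k/h)|^2\lesssim(h/|k_d|)^{d-1}$. The remaining vectors with $k\ne0$ contribute at most $Ch^{2d}\sum_{k'\ne0}|k'|^{-2d}$. Hence $\sum_{k':\,k\ne0}|I(k/h)|^2\lesssim h^{d-1}$, uniformly in $k_d$. Two applications of Parseval's identity yield
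\[
{\rm Var}\,Z=\sum_{k\ne0}|\hat Z(k)|^2\lesssim h^{1-d}\sum_{k_d\in\Z}\Big|\int_0^\delta e^{2\pi{\rm i}k_du}\,{\rm d}u\Big|^2=h^{1-d}\delta\lesssim\EE Z .
\]
By the Cauchy--Schwarz inequality,
\[
\PP(Z>0)\ge\frac{(\EE Z)^2}{\EE Z^2}\ge\frac1{1+Ch^{d-1}/\delta}.
\]
Given $t>0$, take $\delta=(c_0/2t)^{1/\sigma}$. If $\delta\le\delta_0$, then \eqref{eq:Zpos} gives $\PP(\Lambda>t)\ge(1+Ch^{d-1}t^{1/\sigma})^{-1}$. Otherwise $t$ is bounded by a constant, and $\Lambda\ge ch^{-2}>t$ for every offset once $h_0$ is small enough. Substituting $t=\tau h^{-(d-1)\sigma}$ here and in \eqref{eq:uptail}, we arrive at the following bounds.

\begin{theorem}\label{thm:tail}
Let $\Omega$ be a bounded connected Lipschitz domain whose boundary has a curved patch, and let the offset be uniformly distributed. For all $h\le h_0$ and $\tau>0$,
\[
\frac1{1+C\tau^{1/\sigma}}\le\PP\big(\Lambda>\tau\,h^{-(d-1)\sigma}\big)\le C\tau^{-1/\sigma}.
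\]
The upper bound holds without the curved patch.
\end{theorem}

\subsection{Growth of the condition number}
If $\Gamma^D=\emptyset$, then $\kappa_2(\A)\asymp\Lambda$ and Theorem~\ref{thm:tail} describes the condition number itself. For Dirichlet conditions we also need the size of $B$. Let $\Omega$ be uniformly convex and $\Gamma^D=\Gamma$. For each of the $2d$ supporting planes of $\Omega$ that are parallel to mesh planes, take the distance to the first mesh plane strictly on the side of $\Omega$. Let $\delta_*h$ be the smallest of these distances. Appendix~\ref{app:pen} shows that, for every offset,
\begin{equation}\label{eq:B}
h^{-1/2}\lesssim B\lesssim(h\delta_*)^{-1/2}.
\end{equation}
By the lower bound and Theorem~\ref{thm:lip}, the cells of such a domain are never all regular with constants independent of $h$.

Each of the $2d$ distances is uniformly distributed on $(0,h]$, so $\PP(\delta_*\le s)\le2ds$ and $\PP(Bh^{1/2}>\tau)\lesssim\tau^{-2}$. Write $\Lambda'=\Lambda h^{(d-1)\sigma}$ and $\kappa'=\kappa_2(\A)h^{(d-1)\sigma+1/2}$, and let $\tau\ge1$. If $\kappa'>\tau$, then $Bh^{1/2}$ or $\Lambda'$ exceeds $c\sqrt\tau$. If $\kappa'<1/\tau$, then $\Lambda'\le C/\tau$. By Theorem~\ref{thm:tail}, these events have total probability $O(\tau^{-1/(2\sigma)})$.

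Finally, consider the nested meshes $x_0+h\Z^d$ with $h=2^{-\ell}$ and $x_0$ uniform on $[0,1)^d$. On each level the offset $2^\ell x_0$ modulo one is uniform. With $\tau=\ell^{4\sigma}$ the above probabilities are summable over $\ell$, and the Borel--Cantelli lemma applies. This proves our last result.

\begin{theorem}\label{thm:growth}
Let $\Omega$ be as in Theorem~\ref{thm:tail}, and assume one of the following:
\begin{enumerate}
\item $\Gamma^D=\emptyset$ and $\alpha=(d-1)\sigma$;
\item $\Omega$ is uniformly convex, $\Gamma^D=\Gamma$ and $\alpha=(d-1)\sigma+\tfrac12$.
\end{enumerate}
For a uniformly distributed offset, all $h\le h_0$ and all $\tau\ge1$,
\[
\PP\big(\tau^{-1}h^{-\alpha}\le\kappa_2(\A)\le\tau h^{-\alpha}\big)\ge1-C\tau^{-1/(2\sigma)} .
\]
For almost every $x_0$, the meshes $x_0+h\Z^d$ with $h=2^{-\ell}$ satisfy $\log\kappa_2(\A)/\log(1/h)\to\alpha$ as $\ell\to\infty$.
\end{theorem}

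\subsection{Analytical test case continued: Ball and cube}
For a ball, Theorem~\ref{thm:growth} gives the following orders of $\kappa_2(\A)$:
\begin{center}
\begin{tabular}{c|cc}
 & Neumann & Dirichlet\\ \hline
$d=2$ & $h^{-4p}$ & $h^{-(4p+1/2)}$\\
$d=3$ & $h^{-(12p+2)}$ & $h^{-(12p+5/2)}$
\end{tabular}
\end{center}
The curved patch cannot simply be dropped from the hypotheses. On the unit cube, the relative thickness of each of the $2d$ outer layers of cells is uniformly distributed, so $\PP(\eta\le s)\le2ds^{1/d}$ independently of $h$. By Theorem~\ref{thm:lip}, the Neumann problem on the cube has a condition number of order $h^{-2}$ in probability.

\section{Concluding remarks}\label{sec:concl}
The exponent $2p+1-2/d$, found in \cite{dP17} for shape-regular cuts, has been shown to bound the inverse norm for all cuts of a Lipschitz domain. Thin cuts can make the condition number exceed the resulting bound only through the Nitsche penalty. On domains with property (C), both effects are determined up to constants by the volume fractions and thicknesses of the trimmed cells, for pure Dirichlet as well as pure Neumann conditions. When the boundary has a curved patch, severe ill-conditioning is the typical outcome of refinement.

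The analysis is limited to uniform Cartesian meshes, exact integration and a fixed degree, and it does not cover preconditioned matrices. We do not claim that the general bound $B\lesssim\eta^{-\gamma}$ is sharp. A two-sided geometric formula for every cut of a nonconvex domain remains open here.

\appendix

\section{Inscribed boxes in trimmed cells}\label{app:box}
We prove \eqref{eq:box}. Property (C) is invariant under scaling and translation. We may thus assume that $h=1$ and that the convex body $K=\overline{K_i}$ has its centroid at the origin. A classical property of the centroid \cite{Schneider} is $-K\subset dK$, and hence
\begin{equation}\label{eq:centroid}
K-K\subset(d+1)K .
\end{equation}
Order the sides of the bounding box as $a_1\ge\dots\ge a_d$. By \eqref{eq:centroid}, the box $X=(d+1)^{-1}\prod_j[-a_j,a_j]$ lies in the bounding box of $K$, and so in $\overline{T_i}$. We show for $k=d,d-1,\dots,1$ that $\pm c_ka_ke_k\in K$, with $c_k>0$ depending only on $d$ and $\vartheta$.

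Assume this for all indices above $k$. Pick $u\in K$ with $|u_1|\ge a_1/2$. As $|u_j|\le a_j$, the points $-c_ju_je_j$ with $j>k$ lie in $K$, and so does the convex combination
\[
u'=\Big(1+\sum_{j>k}c_j^{-1}\Big)^{-1}\Big(u-\sum_{j>k}u_je_j\Big).
\]
Let $S$ be the section of $\overline\Omega$ by the span of $e_1,\dots,e_k$. It contains $0$ and $u'$, so its diameter satisfies $D\gtrsim a_1\ge a_k$. Contract $S$ towards the origin by the factor $\min\{1,a_k/((d+1)D)\}$. The image lies in $\overline\Omega$ by convexity, and in $X$ because $a_j\ge a_k$ for $j\le k$. It therefore lies in $K$. By (C) it contains a $k$-dimensional ball of radius $ca_k$. Thus $\pm2ca_ke_k\in K-K$, and \eqref{eq:centroid} completes the induction.

The convex hull of the points $\pm c_ka_ke_k$ contains $c\prod_j[-a_j,a_j]$, which is \eqref{eq:box}.

\section{Bounds for the penalty factor on uniformly convex domains}\label{app:pen}
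We prove \eqref{eq:B}, using $B\asymp\max_i\eta_it_i^{-2}$ from Theorem~\ref{thm:conv}. On $\Gamma$, $|\nabla\psi|$ lies between two positive constants. By \eqref{eq:uc} there are thus $0<r\le R$ such that, at every $y\in\Gamma$, the domain contains a tangent ball of radius $r$ and is contained in a tangent ball of radius $R$. Call the direction $e_d$ vertical, let $H=\sup_\Omega x_d$, and write $n=(n',n_d)$ for the normal at $y$. Comparing the tops of the two balls with $H$ gives
\begin{equation}\label{eq:depth}
r(1-n_d)\le H-y_d\le R(1-n_d).
\end{equation}
The balls at the highest point of $\Gamma$ give two further facts. The section of $\Omega$ at depth $D\le r$ below $H$ contains a ball of radius $\sqrt{rD}$. The part of $\Omega$ above depth $D$ has horizontal diameter at most $2\sqrt{2RD}$.

\emph{Lower bound.} Take the horizontal mesh plane at a depth in $[h,2h)$. Let $S$ be the section of $\Omega$ in this plane and $y$ a point of its relative boundary. By \eqref{eq:depth}, $n_d\ge1/2$ and $|n'|\lesssim h^{1/2}$ at $y$. Contract $S$ towards $y$ by the factor $\sqrt{dh/r}$. The image lies in $S$, within distance $Ch$ of $y$, and contains a ball of radius $\sqrt d\,h$. This ball contains a whole mesh face. The cell above that face has $a_{ij}=1$ for $j<d$. Since $\Omega$ lies below the tangent plane at $y$, it also has $t_i=a_{id}\lesssim h^{1/2}$. By \eqref{eq:box}, $\eta_it_i^{-2}\asymp t_i^{-1}\gtrsim h^{-1/2}$.

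\emph{Upper bound.} Consider any active cell. Let $t=t_i$, let the thinnest direction be vertical, and let $s$ be the second smallest of the $a_{ij}$. Then $\eta_it^{-2}\le s/t$. Since $h\delta_*\le1$, we may assume that $s/t$ exceeds a large constant. In particular $t<1$, so the vertical chord of $K_i$ through the centroid $\bar x_i$ has an endpoint $y\in\Gamma$ inside the open cell. After a reflection, $y$ is the upper endpoint.

By \eqref{eq:box}, $\overline{K_i}$ contains a horizontal ball of radius $csh$ about $\bar x_i$. This ball lies on the inner side of the tangent plane at $y$, so
\[
csh\,|n'|\le n_d\,(y_d-\bar x_{id})\le th .
\]
Thus $n_d\ge0$ and $1-n_d\le|n'|^2\lesssim t^2/s^2$. By \eqref{eq:depth}, $H-y_d\lesssim t^2/s^2$.

If the lower endpoint were also inside the open cell, the same argument would bound the height of $\Omega$ by $h+Ct^2/s^2<2r$, which is impossible. The lower endpoint therefore lies on the bottom face of the cell. The depth $\Delta h$ of this face below $H$ satisfies
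\[
\delta_*\le\Delta\le t+Ct^2/(s^2h).
\]
If $\Delta\ge2t$, this gives $s/t\lesssim(h\Delta)^{-1/2}$. If $\Delta<2t$, we use that $K_i$ lies above depth $\Delta h$. Then $sh\le2\sqrt{2R\Delta h}$, and again $s/t\le2s/\Delta\lesssim(h\Delta)^{-1/2}$. In both cases $\eta_it_i^{-2}\lesssim(h\delta_*)^{-1/2}$, which completes the proof of \eqref{eq:B}.

\end{document}
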